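# A Short Convergence Proof of the Alternating Manifold Proximal Gradient Method for Sparse PCA and Sparse CCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis (PCA) and sparse canonical correlation analysis (CCA) both lead to minimizing a nonsmooth function over a product of two manifolds. Chen, Ma, Xue and Zou introduced the alternating manifold proximal gradient method (A-ManPG) for such problems. Their main theorem states that its limit points are stationary and that it reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. We give a short, self-contained proof. A single identity for the search direction bounds that direction, yields descent, and becomes the stationarity condition in the limit. The only tools are elementary calculus and textbook properties of convex functions. The argument is local, so the assertion on limit points needs no compactness, and the iteration bound needs only a compact sublevel set.

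## 1 Introduction

PCA [13] summarizes a data matrix by a few directions of large variance. CCA [7] relates two data matrices through directions of large correlation. In high dimension one asks these directions to be sparse, which leads to the following two models.

**Sparse PCA**, in the formulation of Zou et al. [18], takes data $X\in\mathbb R^{n\times p}$ and positive weights $\mu,\mu_{1,j}$, and solves

$$
\min_{A,B\in\mathbb R^{p\times r}}\ \|X-XBA^\top\|^2+\mu\|B\|^2+\sum_{j=1}^r\mu_{1,j}\|B_{\cdot j}\|_1
\quad\text{s.t.}\quad A^\top A=I_r. \tag{1.1}
$$

Here $B_{\cdot j}$ is column $j$ of $B$. Throughout, $\|\cdot\|$ is the Frobenius norm.

**Sparse CCA**, in the formulation of Chen et al. [5], takes a second data matrix $Y\in\mathbb R^{n\times q}$ and positive weights $\tau_1,\tau_2$, and solves

$$
\begin{aligned}
\min_{A\in\mathbb R^{p\times r},\,B\in\mathbb R^{q\times r}}\ &-\mathrm{Tr}(A^\top X^\top YB)+\tau_1\|A\|_{2,1}+\tau_2\|B\|_{2,1}\\
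\text{s.t.}\ \ &A^\top X^\top XA=I_r,\quad B^\top Y^\top YB=I_r,
\end{aligned}\tag{1.2}
$$

where $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows.

The A-ManPG method of [5] handles both models. For each block in turn, it solves a convex problem on the tangent space and backtracks along a retraction. Our purpose is to simplify the proof of its convergence theorem [5, Theorem 3.3].

The proof is built on one identity. Consider a block $A$ with partial gradient $G$, convex penalty $f$ and step size $t$, and let $P_A$ be the projection onto the tangent space. The search direction satisfies

$$
D=-t\,P_A(G+\xi),\qquad \xi\in\partial f(A+D).
$$

This is a gradient step whose subgradient is taken at the far end of the step. By convexity, such a subgradient bounds the slope of $f$ from above on the whole segment from $A$ to $A+D$. The usual argument for gradient descent therefore applies. Letting $D\to0$ in the same identity gives stationarity.

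Section 2 discusses earlier analyses. Section 3 states the algorithm and the theorem, and compares the proofs. Section 4 treats (1.1) and (1.2) and gives two examples concerning the hypotheses. The Appendix contains the preliminaries and the complete proof.

## 2 Existing Analyses

We discuss methods with one block in Section 2.1 and methods with several blocks in Section 2.2.

### 2.1 One Block

Chen et al. [4] introduced the manifold proximal gradient method (ManPG) on the Stiefel manifold. Their analysis combines strong convexity of the subproblem, two global retraction inequalities from Boumal et al. [3], and the nonsmooth optimality theory of Yang et al. [17]. It shows that the directions tend to zero and that a zero direction certifies stationarity.

Huang and Wei [9, Section 3.3] observed that these two facts do not directly give stationarity of limit points. They completed the argument, for coercive objectives, with a further result on limits of Riemannian subgradients. Li et al. [11] treated a larger class of objectives on embedded submanifolds, assuming a compact sublevel set and a globally Lipschitz convex term. Recent papers analyze variants with inexact oracles [8] or infeasible iterates [16].

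### 2.2 Several Blocks

The proof in [5, Appendix C] carries the analysis of [4] over to two blocks. It imports the retraction inequalities (Lemma C.2). It then proves lemmas on tangent descent (C.4), zero directions (C.5) and sufficient decrease (C.6). It takes both manifolds to be compact, and its passage to limit points needs the same supplement as that of [4].

Li et al. [12] obtained complexity bounds for a general block majorization framework. Their assertion on limit points [12, Theorem 3.1(ii)] is restricted to smooth objectives.

The shortest complete earlier route to the theorem that we know is thus the analysis of [4, 5] together with the supplement of [9]. We compare our proof with that route in Section 3.2.

## 3 A Unified Analysis of A-ManPG

Both (1.1) and (1.2) have the form

$$
\min\ F(A,B):=H(A,B)+f(A)+g(B)\quad\text{s.t.}\quad (A,B)\in\mathcal M:=\mathcal M_1\times\mathcal M_2. \tag{3.1}
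$$

Here $\mathcal M_1,\mathcal M_2$ are smooth embedded submanifolds of Euclidean spaces, each with a retraction $R$. The function $H$ is smooth, and $f,g$ are convex. Assumption B.1 gives the precise requirements.

An *$A$-update started at $(A,B)\in\mathcal M$* first computes the direction

$$
D:=\operatorname*{argmin}_{V\in \mathrm T_A\mathcal M_1}\ \langle\nabla_AH(A,B),V\rangle+f(A+V)+\frac1{2t_1}\|V\|^2. \tag{3.2}
$$

It then replaces $A$ by $R_A(\alpha D)$, where $\alpha$ is the first of $1,\gamma,\gamma^2,\dots$ that passes the test

$$
F(R_A(\alpha D),B)\le F(A,B)-\delta\alpha\|D\|^2. \tag{3.3}
$$

A *$B$-update* is defined in the same way, with the roles of the blocks exchanged and with step size $t_2$.

> **Algorithm 1 (A-ManPG [5]).**
>
> Input: $(A_0,B_0)\in\mathcal M$, parameters $\delta,\gamma\in(0,1)$, and $t_1,t_2>0$.
>
> For $k=0,1,\dots$:
> 1. Perform an $A$-update at $(A_k,B_k)$. Call its direction $D_k^A$ and its result $A_{k+1}$.
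> 2. Perform a $B$-update at $(A_{k+1},B_k)$. Call its direction $D_k^B$ and its result $B_{k+1}$.

**Remark 3.1.** The objective in (3.2) is continuous, coercive and strictly convex, so $D$ exists and is unique. Any retractions may be used.

We use the same notions of stationarity as [5, Definitions 3.2 and A.4].

**Definition 3.2.** Let $P_A$ and $P_B$ be the orthogonal projections onto $\mathrm T_A\mathcal M_1$ and $\mathrm T_B\mathcal M_2$. A point $(A,B)\in\mathcal M$ is *stationary* if

$$
0\in P_A\big(\nabla_AH(A,B)+\partial f(A)\big),\qquad
0\in P_B\big(\nabla_BH(A,B)+\partial g(B)\big). \tag{3.4}
$$

An iterate $(A_k,B_k)$ is *$\epsilon$-stationary* if $\|D_k^A\|^2+\|D_k^B\|^2\le\epsilon^2$.

**Theorem 3.3.** *Suppose that Assumption B.1 holds and that $\delta t_1<1$ and $\delta t_2<1$. Then every line search in Algorithm 1 terminates, and the following hold.*

*(i) Every limit point of $\{(A_k,B_k)\}$ in $\mathcal M$ is stationary.*

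*(ii) Suppose that $\Omega:=\{(A,B)\in\mathcal M: F(A,B)\le F(A_0,B_0)\}$ is compact, and let $F^*$ be a lower bound for $F$ on $\mathcal M$. There are constants $\bar\beta_1,\bar\beta_2>0$ such that, for every $\epsilon>0$, some iterate $(A_k,B_k)$ with*

$$
k\le\frac{F(A_0,B_0)-F^*}{(\bar\beta_1+\bar\beta_2)\,\epsilon^2}
$$

*is $\epsilon$-stationary. If $\mathcal M_1$ and $\mathcal M_2$ are compact, then so is $\Omega$, and the constants can be chosen independently of $(A_0,B_0)$.*

*Proof.* See Appendix B. ∎

### 3.1 Relation to the Original Statement

Assumption B.1 is weaker than the hypotheses on $H,f,g$ in [5]. We also do not need the step size restrictions $t_1<1/L_A$ and $t_2<1/L_B$ imposed there, where $L_A,L_B$ are Lipschitz constants of the partial gradients. When the manifolds are closed, as in (1.1) and (1.2), every limit point lies in $\mathcal M$.

Two conditions in Theorem 3.3 are implicit in [5]. The proof there uses compactness of both manifolds, which implies compactness of $\Omega$. It also presumes that the line searches stop, which is what $\delta t_i<1$ guarantees. Section 4.3 shows that the theorem is false if either condition is simply omitted.

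Finally, the last estimate in [5] adds the decrease constants of the two blocks, whereas the two decrease inequalities give only their minimum. The theorem asserts only that suitable constants exist. We recover its stated form by taking each $\bar\beta_i$ to be half of that minimum.

### 3.2 Comparison of the Proofs

The table lists what the identity for $D$, labeled (B.1) below, replaces.

| Task | Route through [4, 5, 9] | Present proof |
|---|---|---|
| Descent in the tangent space | A lemma based on the strong convexity inequality for the subproblem | Take the inner product of (B.1) with $D$ |
| Retraction error | Two imported inequalities on the whole tangent bundle of a compact manifold | The same inner product bounds $D$, so one Taylor estimate suffices |
| Stationarity of limit points | A zero-direction lemma based on [17], and a separate result on limits of Riemannian subgradients | Let $D\to0$ in (B.1) |

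The individual estimates have precedents. The scheme of backtracking and summing the decreases goes back to Armijo [2]. The identity is the optimality condition of the subproblem. It appears in [4, 5], and taking its limit is the idea of [9]. The descent inequality in (B.2) is classical in Euclidean space [6, 15]. The local comparison of $F$ at $R_A(V)$ and at $A+V$ appears in [11, Lemma 1], following [3]. Working along a convergent subsequence to avoid global constants is familiar from Euclidean proximal gradient methods [10].

Our contribution is to derive all three tasks from the one identity. This removes the intermediate results in the table, together with the global hypotheses they used.

## 4 Applications and Examples

### 4.1 Sparse PCA

In (1.1), $H$ is a polynomial, $f=0$, and $g$ is finite and convex, so Assumption B.1 holds. The Stiefel manifold is compact and $F(A,B)\ge\mu\|B\|^2$, so $\Omega$ is compact. Both parts of Theorem 3.3 apply. This case lies outside the argument of [5, Appendix C], because $\mathcal M_2=\mathbb R^{p\times r}$ is not compact and $g$ is not globally Lipschitz.

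### 4.2 Sparse CCA

In (1.2), $H$ is bilinear and $f,g$ are norms. If $X^\top X$ and $Y^\top Y$ are positive definite, as assumed in [5], both manifolds are compact. Theorem 3.3 then applies with constants independent of the initial point. The values $\delta=10^{-4}$ and $t_1=t_2=1$ used for this problem in [5] satisfy $\delta t_i<1$.

### 4.3 The Two Implicit Conditions

In both examples $f=g=0$, the manifold $\mathcal M_2$ is a circle, and $H$ does not depend on $B$, so that $D^B_k=0$. Both satisfy [5, Assumption C.1]. Neither is used in the proof.

**Example 4.1 (the line search can fail if $\delta t_1\ge1$).** Let $\mathcal M_1$ be the unit circle, with $R_A(V)=(A+V)/\|A+V\|$. Let $H(A,B)=-\langle(1,0),A\rangle$ and $A_0=(0,1)$. The gradient is constant, so the step size rule of [5] allows every $t_1>0$. We have $D_0^A=(t_1,0)$. If $\delta t_1\ge1$, a trial step $\alpha>0$ lowers $F$ by

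$$
\frac{\alpha t_1}{\sqrt{1+\alpha^2t_1^2}}<\alpha t_1\le\delta\alpha\|D_0^A\|^2.
$$

Hence every trial step is rejected.

**Example 4.2 (the iteration bound can fail without compactness).** Let $\mathcal M_1=\mathbb R$, $a_0=0$, $t_1=1$, and

$$
H(a,B)=-\arctan a,\qquad R_a(v)=a+e^{-a}\sin(e^av).
$$

Since $F$ never increases, $a_k\ge0$. Moreover $a_{k+1}\le a_k+e^{-a_k}$. The inequality $e^u\le1+2u$ on $[0,1]$ gives $e^{a_{k+1}}\le e^{a_k}+2$, so $a_k\le\log(1+2k)$. Therefore

$$
D_k^A=\frac1{1+a_k^2}\ge\frac1{1+\log^2(1+2k)}.
$$

The first $\epsilon$-stationary index thus grows faster than any power of $1/\epsilon$.

## 5 Conclusion

The convergence theorem for A-ManPG follows from the optimality condition of its subproblem and the classical analysis of gradient descent with backtracking. Only constants on compact sets enter the argument. As a result, one short proof covers both Sparse CCA and the noncompact Sparse PCA model.

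## Appendix A Preliminaries

### A.1 Convex Functions

Let $f$ be a real-valued convex function on a Euclidean space. We use three standard facts.

**(C1)** The set $\partial f(Z)$ is nonempty for every $Z$. On each bounded set, the subgradients of $f$ are bounded and $f$ is Lipschitz [14, Theorem 24.7].

**(C2)** If $Z_k\to Z$ and $\xi_k\in\partial f(Z_k)$, then a subsequence of $\{\xi_k\}$ converges to an element of $\partial f(Z)$. This follows from (C1) by taking the limit in the subgradient inequality.

**(C3)** If $q$ is convex and differentiable, and $Z$ minimizes $q+f$ over a linear subspace $T$, then $\nabla q(Z)+\xi\perp T$ for some $\xi\in\partial f(Z)$ [14, Theorems 23.8 and 27.4].

### A.2 Manifolds and Retractions

Let $\mathcal N$ be a smooth embedded submanifold of a Euclidean space. The orthogonal projection $P_Z$ onto $\mathrm T_Z\mathcal N$ is continuous in $Z$. Indeed, it is locally $I-J^\top(JJ^\top)^{-1}J$, where $J$ is the Jacobian of a defining map.

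**Definition A.1** ([1, Definition 4.1.1]). A *retraction* is a smooth map $(Z,V)\mapsto R_Z(V)$ from the tangent bundle of $\mathcal N$ to $\mathcal N$ such that $R_Z(0)=Z$ and $\frac{d}{ds}R_Z(sV)\big|_{s=0}=V$.

For every compact $Q\subseteq\mathcal N$ and every $\rho>0$, there is a constant $\kappa\ge 0$ such that

$$
\|R_Z(V)-Z-V\|\le\kappa\|V\|^2\qquad(Z\in Q,\ V\in \mathrm T_Z\mathcal N,\ \|V\|\le\rho). \tag{A.1}
$$

To see this, note that $\frac{d^2}{ds^2}R_Z(sU)$ is continuous, hence bounded, on the compact set of triples $(Z,U,s)$ with $Z\in Q$, $P_ZU=U$, $\|U\|=1$ and $0\le s\le\rho$. For $V\ne0$, apply Taylor's formula on $[0,\|V\|]$ with $U=V/\|V\|$.

## Appendix B Global Convergence of A-ManPG

**Assumption B.1.** The following hold in the ambient Euclidean spaces.

1. The functions $f$ and $g$ are real-valued and convex.
2. The function $H$ is continuously differentiable. On each bounded set, $\nabla_AH$ is Lipschitz in $A$ uniformly in $B$, and $\nabla_BH$ is Lipschitz in $B$ uniformly in $A$.

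Consider an $A$-update started at $(A,B)$, with direction $D$, and put $G=\nabla_AH(A,B)$. By (C3) applied to (3.2), the vector $G+D/t_1+\xi$ is orthogonal to $\mathrm T_A\mathcal M_1$ for some $\xi\in\partial f(A+D)$. Since $P_AD=D$, this says that

$$
D=-t_1P_A(G+\xi),\qquad\xi\in\partial f(A+D). \tag{B.1}
$$

**Lemma B.2.** *Under the hypotheses of Theorem 3.3, let $K\subseteq\mathcal M$ be compact. There is $\beta_1>0$ such that every $A$-update started in $K$ terminates and lowers $F$ by at least $\beta_1\|D\|^2$. The same holds for $B$-updates, with a constant $\beta_2>0$.*

*Proof.* By symmetry it suffices to treat $A$-updates. Take any $\eta\in\partial f(A)$. The subgradient inequalities at $A$ and at $A+D$, followed by (B.1), give

$$
\langle G+\eta,D\rangle\ \le\ \langle G,D\rangle+f(A+D)-f(A)\ \le\ \langle G+\xi,D\rangle\ =\ -\frac{\|D\|^2}{t_1}. \tag{B.2}
$$

Comparing the two ends gives $\|D\|\le t_1\|G+\eta\|$, which is bounded on $K$ by (C1).

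Hence (A.1) applies to $V=\alpha D$, with one constant $\kappa$, for all $(A,B)\in K$ and $\alpha\in[0,1]$. In particular, all the points $(A+\alpha D,B)$ and $(R_A(\alpha D),B)$ lie in one ball. On that ball, let $\ell$ be a Lipschitz constant of $F$, and let $L>0$ be a Lipschitz constant of $\nabla_AH$ in $A$. With $C=\ell\kappa+L/2$, we obtain

$$
\begin{aligned}
F(R_A(\alpha D),B)-F(A,B)
&\le F(A+\alpha D,B)-F(A,B)+\ell\kappa\alpha^2\|D\|^2\\
&\le\alpha\big(\langle G,D\rangle+f(A+D)-f(A)\big)+C\alpha^2\|D\|^2\\
&\le-(1/t_1-C\alpha)\,\alpha\|D\|^2.
\end{aligned}
$$

The first line uses (A.1). The second uses Taylor's formula for $H$ and convexity of $f$. The third uses (B.2).

Thus every trial step $\alpha\le(1/t_1-\delta)/C$ passes the test (3.3), and this threshold is positive. The accepted step is either $1$ or $\gamma$ times a rejected step. By (3.3), the claim holds with

$$
\beta_1=\delta\min\{1,\ \gamma(1/t_1-\delta)/C\}.\qquad∎
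$$

*Proof of Theorem 3.3.* Lemma B.2, applied to single points, shows that every update terminates and does not increase $F$.

(i) Suppose that $(A_k,B_k)\to(\bar A,\bar B)\in\mathcal M$ along a subsequence. The values of $F$ after successive updates are nonincreasing, so they converge to $F(\bar A,\bar B)$. The decrease per update therefore tends to zero. All limits below are taken along the subsequence.

The subsequence and its limit form a compact set, so Lemma B.2 gives $D_k^A\to0$. By continuity of $R$, we get $A_{k+1}\to\bar A$. The starting points $(A_{k+1},B_k)$ of the $B$-updates thus also converge to $(\bar A,\bar B)$, and the same reasoning gives $D_k^B\to0$.

By (C2), the subgradients $\xi_k\in\partial f(A_k+D_k^A)$ in (B.1) converge along a further subsequence to some $\bar\xi\in\partial f(\bar A)$. In the limit, (B.1) becomes

$$
0=P_{\bar A}\big(\nabla_AH(\bar A,\bar B)+\bar\xi\big).
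$$

This is the first condition in (3.4). The identity for the $B$-updates gives the second in the same way.

(ii) Every update starts in $\Omega$. Apply Lemma B.2 with $K=\Omega$, or with $K=\mathcal M$ if $\mathcal M$ is compact, and put $\bar\beta_1=\bar\beta_2=\frac12\min\{\beta_1,\beta_2\}$. Summing the decreases over $N$ iterations gives

$$
(\bar\beta_1+\bar\beta_2)\sum_{k=0}^{N-1}\big(\|D_k^A\|^2+\|D_k^B\|^2\big)\le F(A_0,B_0)-F^*.
$$

If none of the iterates with index less than $N$ is $\epsilon$-stationary, the sum is at least $N\epsilon^2$. Hence a first $\epsilon$-stationary iterate exists, and its index satisfies the stated bound. ∎
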